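# Mean tests under uniform-block covariance structures with data-selected blocks: three dimension thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a uniform-block covariance structure, Geisser's information test for means is exact in any dimension $p$, provided the blocks are fixed in advance. In practice, blocks are often learned from the same $n$ observations. We determine when the test survives this selection in a favorable setting: the number of blocks is at most a constant $K$, and every candidate partition is a correct model. The test keeps its asymptotic level under all selection rules if and only if $p=o(\sqrt n)$. For rules based on the sample covariance matrix, which is independent of the sample means, we obtain the exact asymptotic worst-case size. With one true block, it rises from the nominal level to one at $p\sim n\log n/(4\log K)$. When one extra block is allowed, maximum likelihood, AIC and BIC all attain this worst case. For rules based on the covariance matrix estimated under the null hypothesis, the level is kept if and only if $p=o(n^2)$.

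## 1. Introduction

A uniform-block covariance matrix divides the variables into groups, with constant variances within each group and constant covariances within and between groups. Geisser (1963) proposed an information statistic for testing means under this structure. Yang, Chen and Wang (2023), hereafter YCW, proved its exact null distribution for any number of blocks and populations, and derived companion likelihood ratio statistics. Their mean tests place no upper limit on the dimension.

These results treat the partition as given, but it is often estimated by clustering the variables (Perreault et al., 2019; Bunea et al., 2020). Two facts suggest that this should be harmless. First, splitting a true block leaves the model correct, so too fine a partition causes no misspecification. Second, the sample covariance matrix is independent of the sample means. We ask whether the tests do remain valid, and up to what dimension.

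We take the worst case over selection rules, as Berk et al. (2013) did for regression. Selective inference has been developed for clustered observations (Gao et al., 2024; Chen and Gao, 2026) and for independence between selected groups of variables (Saha et al., 2025). In those problems the hypothesis is selected. Here the hypothesis is fixed, and only its studentization is selected. Fan et al. (2012) showed that variable selection biases the residual variance in regression downwards. The closest positive result is due to Läuter et al. (1998), who showed that classical tests remain exact on linear scores chosen from the total scatter matrix. That result covers the between-block part of Geisser's statistic, but not the within-block part, which carries all but at most $K$ of the $p$ dimensions. We know of no earlier dimension threshold for this problem.

We make three contributions. First, we obtain the necessary and sufficient conditions below.

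| Partition selected from | Level kept under every rule if and only if |
|---|---|
| all the data | $p=o(\sqrt n)$ |
| the sample covariance matrix | $(\text{number of candidate partitions})^{2/n}=o(\sqrt p)$ |
| the null-restricted covariance matrix | $p=o(n^2)$ |

Second, in the middle case we find the worst-case size throughout the critical window. The failure comes from vector balancing: among exponentially many partitions, some have block averages that nearly cancel in every observation. Third, we show that ordinary penalized likelihood selects such partitions.

Section 2 describes the fitted covariance matrices, and Section 3 gives the testing results. Section 4 evaluates the main formula in an example, and Section 5 discusses limitations. The Appendix contains the proofs.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $1_B$ for the indicator vector of $B$. The variable $\xi$ is standard normal, with density $\phi$ and upper quantile $z_\alpha$, where $0<\alpha<1/2$. Limits are taken as $n,p\to\infty$, with $K$ and the number of populations fixed. The positive constants $c,C$ do not depend on $n$ or $p$, and "w.h.p." means with probability tending to one.

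## 2. Uniform-block structure with a selected partition

**Definition 1 (uniform-block structure).** Let $\pi$ partition $\{1,\dots,p\}$ into blocks $B$ of size at least two. Put
$$d_B=|B|-1,\qquad u_B=1_B/\sqrt{|B|},\qquad P_B=\operatorname{diag}(1_B)-u_Bu_B^\top,$$
and let $U_\pi$ have columns $u_B$. A matrix is *uniform-block for $\pi$* if it equals $\sum_{B\in\pi}a_BP_B+U_\pi\Delta U_\pi^\top$ with $\Delta$ symmetric.

This is the canonical representation of Archakov and Hansen (2020), and it is equivalent to the definition in YCW.

Consider $M$ normal samples with total size $n$ and common covariance $\Sigma>0$. For $M=1$ we test $\mu=\mu_0$ and set $(q,\nu)=(1,n-1)$. For $M>1$ we test equality of the means and set $(q,\nu)=(M-1,n-M)$.

The usual orthogonal reduction gives a $q\times p$ hypothesis matrix $Z$ and a $\nu\times p$ residual matrix $Y$. Under the null hypothesis, which we assume unless stated otherwise, all their rows are independent $N_p(0,\Sigma)$. With $N=\nu+q$, let
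$$S=Y^\top Y/\nu,\qquad T=(Z^\top Z+Y^\top Y)/N,\qquad \tau=p/\nu .$$
Thus $S$ is centered at the sample means, and $T$ is centered at $\mu_0$ or at the grand mean.

The fitted matrix $\hat\Sigma_\pi$ has components $\hat a_B=\operatorname{tr}(P_BS)/d_B$ and $\hat\Delta_\pi=U_\pi^\top SU_\pi$. Geisser's statistic is $G_\pi=\operatorname{tr}(Z\hat\Sigma_\pi^{-1}Z^\top)=W_\pi+L_\pi$, where
$$W_\pi=\sum_{B\in\pi}\frac{\|ZP_B\|_F^2}{\hat a_B},\qquad L_\pi=\operatorname{tr}\big(ZU_\pi\hat\Delta_\pi^{-1}U_\pi^\top Z^\top\big).$$
Let $c_\pi$ be its exact level-$\alpha$ critical value for fixed $\pi$ (YCW, Theorem 3). Let $\lambda_\pi=\lambda_{\pi,1}\le\lambda_{\pi,2}\le\cdots$ be the eigenvalues of $(U_\pi^\top\Sigma U_\pi)^{-1}\hat\Delta_\pi$.

**Definition 2 (candidates and selection rules).** Let $\Sigma$ be uniform-block for a partition $\pi_0$ with a fixed number $K_0<K$ of blocks. The candidate set $\mathcal P$ consists of all refinements of $\pi_0$ with at most $K$ blocks, each of size at least two. Put $H=\log|\mathcal P|$ and $m=K-K_0$.

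1. A *rule* $\hat\pi$ is a function of the data with values in $\mathcal P$. Its size is $\alpha(\hat\pi)=\Pr(G_{\hat\pi}>c_{\hat\pi})$.
2. A *penalized likelihood rule* minimizes $n\log\det\hat\Sigma_\pi+\operatorname{pen}(\pi)$ over $\mathcal P$, for a deterministic penalty with $0\le\operatorname{pen}(\pi)\le C\log n$. This includes maximum likelihood, AIC and BIC.

We always have $cp\le H\le p\log K$, the lower bound coming from splits of the largest true block. If $K_0=1$, every partition is a refinement of $\pi_0$, and $H=p\log K+O(1)$.

**Lemma 1 (reduction and critical values).**

1. Replacing $(Z,Y,\Sigma)$ by $(Z\Sigma^{-1/2},Y\Sigma^{-1/2},I)$ leaves $W_\pi$, $L_\pi$ and $\lambda_{\pi,i}$ unchanged for all $\pi\in\mathcal P$. It shifts $\log\det\hat\Sigma_\pi$ by an amount free of $\pi$.
2. Uniformly over $\mathcal P$, $c_\pi=qp+z_\alpha\sqrt{2qp}+o(\sqrt p)$.

This replacement transforms $S$ and $T$ invertibly, so from now on we take $\Sigma=I$. Let $h(x)=x-1-\log x$, and let $D(A)$ be the sum of $h$ over the eigenvalues of $A$. Define
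$$D_\pi=D(\hat\Sigma_\pi)=\sum_{B\in\pi}d_Bh(\hat a_B)+D(\hat\Delta_\pi).$$
Since $\operatorname{tr}\hat\Sigma_\pi=\operatorname{tr}S$, maximizing the likelihood over $\pi$ means maximizing $D_\pi$. Also put
$$G_0=\|Z\|_F^2,\qquad R_\pi^2=\sum_{B\in\pi}\big(\|ZP_B\|_F^2-qd_B\big)^2/d_B .$$

**Lemma 2 (bounds uniform over partitions).**

1. For fixed $\pi$ and $x\ge0$, $\Pr(D_\pi\ge x)\le\min\{\nu^Ce^{-(\nu-K)x/2},\,Ce^{-\nu x/4}\}$.
2. With probability at least $1-e^{-p}$, $\max_\pi D_\pi\le C\tau$. Moreover, w.h.p.,
$$\max_\pi D_\pi\le\frac{2(H+C\log\nu)}{\nu-K},\qquad d_Bh(\hat a_B)\le\frac{8|B|}{\nu}\log\frac{ep}{|B|}\quad\text{for all }B.$$
3. If $p=o(n^2)$, then, uniformly over $\mathcal P$,
$$W_\pi=G_0-\|ZU_\pi\|_F^2+O_P\big(1+\tau+\sqrt\tau R_\pi\big).\tag{1}$$

**Lemma 3 (nearly singular between-block matrices).** Suppose $\tau\to\infty$, and let $\delta=\tau^{-8}+\nu^{-1/2}$.

1. W.h.p., some $\pi\in\mathcal P$ has $\lambda_\pi<1$ and $h(\lambda_\pi)\ge 2H/\nu-C\delta\tau$.
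2. For every penalized likelihood rule, w.h.p., $\lambda_{\hat\pi}<1$ and $h(\lambda_{\hat\pi})\ge 2H/(m\nu)-C\delta^{1/4}\tau$.

**Remark 1 (vector balancing).** Part 1 is a Euclidean, $K$-valued variant of the results of Karmarkar et al. (1986) and Turner et al. (2020) on small signed sums. We use their second-moment method. Part 2 needs a further argument, because the likelihood also rewards unequal block variances, correlated block averages and large eigenvalues. We show that the maximizer gains almost nothing from these.

## 3. Hypothesis testing after selection

We consider three scenarios.

**Scenario 1 (selection from the sample covariance):** $\hat\pi$ is a function of $S$.

**Scenario 2 (selection under the null hypothesis):** $\hat\pi$ is a function of $T$.

**Scenario 3 (unrestricted selection):** $\hat\pi$ is any function of $(Z,Y)$.

Let $\alpha_S$, $\alpha_T$ and $\alpha_{\rm all}$ be the suprema of $\alpha(\hat\pi)$ in these scenarios. By Lemma 1, they are the same for every $\Sigma$ that is uniform-block for $\pi_0$.

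### 3.1. Worst-case size in Scenario 1

Let $\chi^2_q,\chi^2_{q,1},\chi^2_{q,2},\dots$ be chi-squared variables with $q$ degrees of freedom, independent of each other, of $\xi$ and of the data. Define
$$\beta(\gamma)=\Pr(\xi+\gamma\chi_q^2>z_\alpha),\qquad \gamma_j=\frac{\exp\{1+2H/(j\nu)\}}{\sqrt{2qp}}.$$
The function $\beta$ increases strictly from $\beta(0)=\alpha$ to $\beta(\infty)=1$.

**Theorem 1 (selection from $S$).**

1. If $p=o(n^2)$, every rule in Scenario 1 satisfies
$$\alpha(\hat\pi)=\Pr\Big(\xi+\sum_i\frac{\chi^2_{q,i}}{\lambda_{\hat\pi,i}\sqrt{2qp}}>z_\alpha\Big)+o(1).\tag{2}$$
Hence $\alpha(\hat\pi)\to\alpha$ if and only if $\sqrt p\,\lambda_{\hat\pi}\to\infty$ in probability.
2. With no restriction on the growth of $p$,
$$\alpha_S=\beta(\gamma_1)+o(1).$$
3. In particular, let $K_0=1$ and
$$p=\frac{n}{4\log K}\{\log n+\log\log n+x+o(1)\}.$$
Then $\alpha_S\to\beta\big(e^{1+x/2}\sqrt{(2\log K)/q}\big)$.

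**Theorem 2 (penalized likelihood).** With no restriction on the growth of $p$, every penalized likelihood rule satisfies
$$\beta(\gamma_m)-o(1)\le\alpha(\hat\pi)\le\beta(\gamma_1)+o(1).$$
For $K=K_0+1$, every such rule is therefore asymptotically least favorable: $\alpha(\hat\pi)=\alpha_S+o(1)$.

**Remark 2 (the simplest case).** Suppose $\Sigma$ is compound symmetric, and BIC chooses between one block and all partitions into two blocks. The size tends to $\alpha$ if $p\le(1-\varepsilon)n\log n/(4\log2)$. It tends to one if $p\ge(1+\varepsilon)n\log n/(4\log2)$. Yet the selected model is always correct, and its selection is independent of the sample mean.

### 3.2. Validity in Scenario 2

**Theorem 3 (selection from $T$).** We have $\alpha_T\to\alpha$ if and only if $p=o(n^2)$. In that range, every rule in Scenario 2 satisfies
$$G_{\hat\pi}=G_0+O_P(1+p/n).$$

**Remark 3 (a repair).** Applying any rule to $T$ in place of $S$ therefore makes it valid for all $p=o(n^2)$, with the same statistic and critical value.

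This costs no local average power. Draw the rows of $\mathrm EZ$ independently from $N_p(0,\eta p^{-1/2}\Sigma)$, with $\eta>0$ fixed. The resulting alternative is contiguous to the null, and its likelihood ratio increases with $G_0$. Hence $G_{\hat\pi}=G_0+o_P(\sqrt p)$ still holds, and the test asymptotically attains the Neyman–Pearson power for known $\Sigma$.

For larger $p$, an exact test is obtained by fixing $\hat\pi(T)$ and recalibrating by random rotations, as in Langsrud (2005).

### 3.3. Validity in Scenario 3

**Theorem 4 (unrestricted selection).** We have $\alpha_{\rm all}\to\alpha$ if and only if $p=o(\sqrt n)$. If $p/\sqrt n\to\infty$, then $\alpha_{\rm all}\to1$.

### 3.4. Likelihood ratio statistics

**Corollary 1.** Compute the statistics $\Lambda_2$ and $\Lambda_4$ of YCW with estimated eigenvectors, and calibrate them by the beta products in their Theorem 2. If $p=o(n^2)$, then under any rule in Scenario 1 or 2 these tests have size $\alpha(\hat\pi)+o(1)$. In particular, they have the critical window of Theorem 1.

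## 4. Numerical illustration

The imaging data in YCW have $n=78$ and $p=445$, in five blocks of 89 variables. Those blocks are fixed by the study design, so that analysis involves no selection.

Suppose the five blocks are correct and an analyst searches $S$ for sub-blocks. Allowing $K=6$, $7$ or $10$ gives $H\approx62.6$, $124.3$ or $305.0$, and hence $\gamma_1\approx0.46$, $2.3$ or $250$. For $q=1$, Theorem 1 interprets $\gamma_1$ as the worst-case mean shift of the statistic, in null standard deviations. These values are evaluations of an asymptotic formula, not simulation results.

## 5. Discussion

A correct covariance model, selected independently of the sample means, can still invalidate a mean test. The relevant dimension is $\sqrt n$, $n\log n$ or $n^2$, according to what the selection uses. Selecting under the null hypothesis gives the widest range.

Our results assume normality and bounded $K$, and they leave two further questions open. For $m\ge2$, Theorem 2 locates the threshold for penalized likelihood only within a factor $m$. Also, the lower bounds in Scenario 1 use exhaustive search. Related balancing problems appear computationally hard (Vafa and Vaikuntanathan, 2025), and we do not know whether a polynomial-time rule based on $S$ can invalidate the test when $p=o(n^2)$.

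## Appendix. Technical proofs

We use four standard facts.

- **(F1)** For a standard Gaussian $a\times b$ matrix with $a\le b$, all singular values lie within $\sqrt a+x$ of $\sqrt b$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). In particular, $\|S\|+\|T\|=O_P(1+\tau)$.
- **(F2)** Translating a centered Gaussian vector cannot increase the probability of a symmetric convex set (Anderson, 1955).
- **(F3)** Let $f$ be a function of independent uniform permutations of $p$ symbols in total, changing by at most $L$ under a transposition. By Azuma's inequality, $\Pr(|f-\mathrm Ef|>x)\le2e^{-x^2/(2pL^2)}$.
- **(F4)** A U-statistic of order two on $b$ i.i.d. observations is an average of means of $\lfloor b/2\rfloor$ independent copies of its kernel (Hoeffding, 1963).

We write $y_j$ and $z_j$ for the columns of $Y$ and $Z$, and $s=(s_j)$ for the diagonal of $S$. Let $U_0=U_{\pi_0}$, and let $B_0$ be a largest block of $\pi_0$.

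### A.1. Proofs in Section 2

**Proof of Lemma 1.** The matrix $\Sigma^{-1/2}$ is uniform-block for $\pi_0$, and hence for every $\pi\in\mathcal P$. Multiplying by it rescales $ZP_B$ and $YP_B$ by the same scalar. It also multiplies $ZU_\pi$ and $YU_\pi$ by $(U_\pi^\top\Sigma U_\pi)^{-1/2}$. Thus $\hat\Sigma_\pi$ becomes $\Sigma^{-1/2}\hat\Sigma_\pi\Sigma^{-1/2}$, and part 1 follows.

For any deterministic sequence $\pi$, we have $\hat a_B\sim\chi^2_{\nu d_B}/(\nu d_B)$, and both $L_\pi$ and $\|ZU_\pi\|_F^2$ are $O_P(1)$. Hence $G_\pi=G_0+O_P(1+\sqrt\tau)$. Since $G_0\sim\chi^2_{qp}$, part 2 follows. ∎

**Proof of Lemma 2.** Let $\pi$ have $k$ blocks. With respect to $(\det A)^{-(k+1)/2}dA$, the Wishart matrix $\hat\Delta_\pi$ has density $f_k(\nu)e^{-\nu D(A)/2}$. By Stirling's formula for the multivariate gamma function,
$$f_k(\nu)=\{\nu/(2e)\}^{k\nu/2}/\Gamma_k(\nu/2)\asymp\nu^{k(k+1)/4}\qquad(\nu\ge k).$$
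The variables $\hat a_B$ and $\hat\Delta_\pi$ are independent. For $K\le r\le\nu$, therefore,
$$\mathrm Ee^{(\nu-r)D_\pi/2}=\frac{f_k(\nu)}{f_k(r)}\prod_B\frac{f_1(\nu d_B)}{f_1(rd_B)}\le C(\nu/r)^C.$$
Markov's inequality with $r=K$ and $r=\nu/2$ gives part 1. The second bound also holds for $d_Bh(\hat a_B)$, for any fixed $B$. Part 2 follows by union bounds over the $e^H$ partitions and over the at most $(ep/b)^b$ sets of each size $b$.

If $p=o(n^2)$, part 2 gives $\max_B|\hat a_B-1|=o_P(1)$. Consequently, w.h.p.,
$$\max_\pi\sum_{B\in\pi}d_B(\hat a_B-1)^2\le C\tau.\tag{3}$$
Now $\sum_B\|ZP_B\|_F^2=G_0-\|ZU_\pi\|_F^2$, and $W_\pi$ minus this quantity equals
$$\sum_B(\|ZP_B\|_F^2-qd_B)(\hat a_B^{-1}-1)+q\sum_Bd_B\frac{(1-\hat a_B)^2}{\hat a_B}+q\sum_Bd_B(1-\hat a_B).$$
By (3) and Cauchy–Schwarz, the first two sums are $O_P(\sqrt\tau R_\pi)$ and $O_P(\tau)$. The last sum is $p-k-\operatorname{tr}S+\operatorname{tr}\hat\Delta_\pi$. It is $O_P(1+\tau)$, because $\operatorname{tr}S=p+O_P(\sqrt\tau)$ and $\operatorname{tr}\hat\Delta_\pi\le K\|S\|$. ∎

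**Proof of Lemma 3, part 1.**

*Step 1: a family of contrasts.* Label the blocks of each $\pi$ by distinct integers in $\{1,\dots,K\}$. This embeds $\mathcal P$ in $\{1,\dots,K\}^p$. Permutations within the blocks of $\pi_0$ have at most $p^C$ orbits on this set. So some orbit contains at least $e^Hp^{-C}$ of the label vectors.

Subtract the $\pi_0$-block means, which are constant on this orbit, and call the resulting set $\mathcal V$. Its members have a common norm $\rho\le K\sqrt p$, and each lies in the column space of some $U_\pi$ with $\pi\in\mathcal P$.

In each coordinate, at most one of the $K$ possible values lies at distance less than $1/2$ from a given number. Hence, for $x\in\mathbb R^p$ and real $0<j\le p$,
$$\#\{w\in\mathcal V:\|w-x\|^2\le j/4\}\le\sum_{i\le j}\binom piK^i\le(eKp/j)^j.\tag{4}$$
Since $\log|\mathcal V|\ge cp$, taking $x=0$ shows that $\rho^2\ge cp$.

Fix $v\in\mathcal V$, draw $w$ uniformly from $\mathcal V$, and put $r=v^\top w/\rho^2$. Then $\mathrm Er=0$, and (F3) gives
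$$\Pr(|r|>x)\le2e^{-cpx^2}.\tag{5}$$

*Step 2: the second moment.* Let $t=\max(\nu^{1/2},\nu\tau^{-7})$. Choose $\varepsilon$ so that
$$\theta:=\Pr(\chi^2_\nu\le\nu\varepsilon)=e^t/|\mathcal V|.$$
As $\theta\to0$, eventually $\varepsilon<1$. Each event $E_v=\{\|Yv\|^2\le\nu\varepsilon\rho^2\}$ has probability $\theta$.

Given $Yv$, the vector $Yw/\rho$ is normal with covariance $(1-r^2)I$. By (F2) and a change of scale,
$$\Pr(E_v\cap E_w)/\theta^2\le\min\{\theta^{-1},(1-r^2)^{-\nu/2}\}.$$
We average this bound over $w$ in three ranges.

- The range $|r|\le1/2$ contributes at most $\mathrm Ee^{\nu r^2}=1+o(1)$, by (5) and $\nu=o(p)$.
- The range $1/2<|r|\le1-(t/p)^2$ contributes at most $2e^{-cp}(p/t)^\nu\le2e^{-\nu(c\tau-8\log\tau)}\to0$.
- In the remaining range, $w$ is within squared distance $2K^2t^2/p$ of $v$ or $-v$. By (4) and $t/p\to0$, there are at most $2e^{o(t)}$ such vectors. They contribute at most $2e^{o(t)-t}\to0$.

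By Chebyshev's inequality, some $E_v$ occurs w.h.p. The corresponding partition has $\lambda_\pi\le\varepsilon$. Finally,
$$\theta\ge\frac{(\nu\varepsilon/2)^{\nu/2}e^{-\nu\varepsilon/2}}{\Gamma(\nu/2+1)}\ge c\nu^{-1/2}e^{-\nu h(\varepsilon)/2}.$$
Thus $h(\lambda_\pi)\ge h(\varepsilon)\ge2(H-t-C\log p)/\nu\ge2H/\nu-C\delta\tau$. ∎

**Proof of Lemma 3, part 2.** By part 1 and the bound on the penalty, w.h.p.,
$$D_{\hat\pi}\ge2H/\nu-C\delta\tau.\tag{6}$$
Lemma 2(1) gives, for $\eta\ge\delta$,
$$\sum_{\pi\in\mathcal P}\Pr(D_\pi\ge2H/\nu-\eta\tau)\le e^{C\eta p}.\tag{7}$$

*Step 1: the within-block terms are small.* We show that, w.h.p.,
$$\sum_{B\in\hat\pi}d_Bh(\hat a_B)\le C\delta^{1/2}\tau.\tag{8}$$
Call $B$ *large* if $|B|\ge p\nu^{-1/3}$. By Lemma 2(2), the other blocks contribute at most $C\tau\nu^{-1/3}\log\nu\le C\delta^{1/2}\tau$.

Fix $\pi$. For $j\in B$, put $\tilde s_j=\|y_j-\bar y_B\|^2/(\nu\hat a_B)$, where a bar denotes the average over $B$. Define
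$$Q_\pi=\sum_{B\text{ large}}\|P_Bs\|^2,\qquad\tilde Q_\pi=\sum_{B\text{ large}}\|P_B\tilde s\|^2.$$
The variable $\tilde Q_\pi$ depends only on the directions $YP_B/\|YP_B\|_F$. It is therefore independent of $D_\pi$.

The event $\mathcal E=\{\|Y\|\le3\sqrt p,\ \max_\pi D_\pi\le C\tau\}$ fails with probability at most $e^{-cp}$. On $\mathcal E$, every large block satisfies $|\hat a_B-1|\le C\nu^{-1/3}$ and
$$\|\hat a_BP_B\tilde s-P_Bs\|=\frac2\nu\|P_BY^\top\bar y_B\|\le\frac{2\|Y\|^2}{\nu\sqrt{|B|}}\le C\nu^{-1/3}\sqrt\tau .$$
Thus, on $\mathcal E$, if either $Q_\pi$ or $\tilde Q_\pi$ is at most $2\tau$, then
$$|Q_\pi-\tilde Q_\pi|\le C\nu^{-1/3}\tau.\tag{9}$$

The $s_j$ are i.i.d., and $\nu\|P_Bs\|^2/d_B$ is the U-statistic with kernel $\nu(s_i-s_j)^2/2$. This kernel is nonnegative, with mean 2 and bounded second moment. By (F4), Jensen's inequality and $e^{-x}\le1-x+x^2/2$,
$$\mathrm Ee^{-a\nu\|P_Bs\|^2}\le\exp(-2ad_B+Ca^2d_B)\qquad(a\ge0).$$
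The blocks are independent, and $\sum_{B\text{ large}}d_B\ge p(1-C\nu^{-1/3})$. A Chernoff bound for $Q_\pi$, followed by (9), gives
$$\Pr\{\tilde Q_\pi\le2\tau(1-x)\}\le2e^{-cpx^2}\qquad(\nu^{-1/4}\le x\le1).$$
Take $x$ to be a large constant multiple of $\delta^{1/2}$. By independence and (7), w.h.p. no partition satisfies both this event and the inequality in (6). Using (9) again, $Q_{\hat\pi}\ge2\tau-C\delta^{1/2}\tau$ w.h.p.

On the other hand, orthogonality and Chebyshev's inequality give
$$Q_{\hat\pi}+\sum_{B\in\hat\pi}|B|(\bar s_B-1)^2\le\sum_j(s_j-1)^2=2\tau\{1+O_P(p^{-1/2})\}.$$
Hence $\sum_B|B|(\bar s_B-1)^2\le C\delta^{1/2}\tau$ w.h.p. Since $d_B(\hat a_B-1)=|B|(\bar s_B-1)-(u_B^\top Su_B-1)$, each large block satisfies
$$d_Bh(\hat a_B)\le d_B(\hat a_B-1)^2\le4|B|(\bar s_B-1)^2+C\tau^2/d_B\le C\delta^{1/2}\tau.$$
This proves (8).

*Step 2: large eigenvalues and cross terms contribute little.* By (6) and (8), w.h.p.,
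$$D(\hat\Delta_{\hat\pi})\ge2H/\nu-C\delta^{1/2}\tau.\tag{10}$$
For fixed $\pi$, the matrix $YU_\pi$ determines $\hat\Delta_\pi$ and is independent of $Y(I-U_\pi U_\pi^\top)$. Condition on $YU_\pi$ and apply (F1). For $p^{-1/2}\le x\le1$, except with probability $2e^{-px^2/2}$, every unit vector $w$ in the column space of $YU_\pi$ satisfies
$$\|(I-U_\pi U_\pi^\top)Y^\top w\|^2\ge p(1-Cx).$$
Take $x$ to be a large constant multiple of $\delta^{1/4}$, and use (7), (10) and $D(\hat\Delta_\pi)\le D_\pi$. W.h.p., every unit $w$ in the column space of $YU_{\hat\pi}$ then satisfies
$$\|U_{\hat\pi}^\top Y^\top w\|^2\le\|Y^\top w\|^2-p+C\delta^{1/4}p.\tag{11}$$
By (F1), $\|Y\|^2\le p+C\sqrt{p\nu}$ w.h.p. Maximizing (11) over $w$ gives
$$\|\hat\Delta_{\hat\pi}\|\le C(\sqrt\tau+\delta^{1/4}\tau)=o(\tau).\tag{12}$$

Complete $U_0$ to an orthonormal basis $(U_0,U_1)$ of the column space of $U_{\hat\pi}$. For a column $u$ of $U_0$, take $w=Yu/\|Yu\|$. Then $\|Y^\top w\|^2-\|Yu\|^2\sim\chi^2_{p-1}$. The left side of (11) is at least $\|Yu\|^2+\nu^2\|U_1^\top Su\|^2/\|Yu\|^2$. Since $\|Yu\|^2/\nu\to1$ in probability, w.h.p.,
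$$\|U_1^\top SU_0\|_F^2\le C\delta^{1/4}\tau.\tag{13}$$

*Step 3: conclusion.* Let $F=U_1^\top SU_0\hat\Delta_{\pi_0}^{-1}U_0^\top SU_1$, and let $A=U_1^\top SU_1-F$ be the Schur complement. Then
$$D(\hat\Delta_{\hat\pi})=D(\hat\Delta_{\pi_0})+\operatorname{tr}F+D(A).$$
Since $\hat\Delta_{\pi_0}=I+O_P(\nu^{-1/2})$, (10) and (13) give $D(A)\ge2H/\nu-C\delta^{1/4}\tau$ w.h.p.

The matrix $A$ has order at most $m$. So one of its eigenvalues $\ell$ satisfies $h(\ell)\ge2H/(m\nu)-C\delta^{1/4}\tau\ge c\tau$. The eigenvalues of a Schur complement lie between the extreme eigenvalues of the whole matrix. As $h(\ell)\le\ell$ for $\ell\ge1$, (12) forces $\ell<1$. Finally, $\lambda_{\hat\pi}\le\ell$. ∎

### A.2. Proofs in Section 3

**Proof of Theorems 1 and 2.**

*Step 1: formula (2).* Given $S$, the partition is fixed and $Z$ is standard Gaussian. Hence $R_{\hat\pi}=O_P(1)$. Since $\tau=o(\sqrt p)$, (1) gives
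$$W_{\hat\pi}=\|Z(I-U_{\hat\pi}U_{\hat\pi}^\top)\|_F^2+o_P(\sqrt p).$$
Given $S$, the first term is chi-squared with $qp-O(1)$ degrees of freedom. It is conditionally independent of $L_{\hat\pi}$, which is distributed as $\sum_i\chi^2_{q,i}/\lambda_{\hat\pi,i}$. Lemma 1(2) and the uniform normal approximation give (2).

*Step 2: the upper bound.* By passing to subsequences, assume that $\gamma_1$ has a limit. We may take this limit to be finite. Then $H\ge cp$ implies $\tau=O(\log\nu)$, and Lemma 2(2) gives $\max_\pi D_\pi\le2H/\nu+o(1)$ w.h.p.

Because $1/x=e^{1+h(x)-x}$, every partition then satisfies
$$1/\lambda_\pi\le\{1+o(1)\}\gamma_1\sqrt{2qp}.$$
If $i\ge2$ and $\lambda_{\pi,i}<1$, then $2h(\lambda_{\pi,i})\le D_\pi$, so $1/\lambda_{\pi,i}=O(p^{1/4})$. Thus (2) is at most $\beta(\gamma_1)+o(1)$ for every sequence of rules.

*Step 3: the lower bounds.* For Theorem 1, let $j=1$ and let $\hat\pi$ minimize $\lambda_\pi$. For Theorem 2, let $j=m$ and use the penalized rule. Assume $\gamma_j\to\gamma\in[0,\infty]$.

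If $\gamma=0$, then $\tau=O(\log\nu)$, and (2) gives $\alpha(\hat\pi)\ge\alpha-o(1)$. Otherwise $\tau\to\infty$, so Lemma 3 applies. There are two cases.

- If $\tau\le\log^2\nu$, then $\delta^{1/4}\tau\to0$. Hence $1/\lambda_{\hat\pi}\ge\{1-o(1)\}\gamma_j\sqrt{2qp}$ w.h.p., and (2) gives $\alpha(\hat\pi)\ge\beta(\gamma_j)-o(1)$.
- If $\tau>\log^2\nu$, then $1/\lambda_{\hat\pi}\ge e^{c\tau}\gg p^2$ w.h.p. Given $S$, $G_{\hat\pi}$ is at least a $\chi_q^2$ variable divided by $\lambda_{\hat\pi}$. Since $c_{\hat\pi}=O(p)$, the size tends to one.

Theorem 1(3) follows by substituting $H=p\log K+O(1)$. ∎

**Proof of Theorem 3.** Let $X$ be the $N\times p$ matrix stacking $Z$ on $Y$.

*Step 1: sufficiency.* Left multiplication by an independent uniform orthogonal matrix preserves both $T$ and the law of $X$. Following Läuter et al. (1998), we may therefore represent
$$Z=E^\top X,\qquad\nu S=X^\top(I-EE^\top)X,$$
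where $E$ is a uniform $N\times q$ orthonormal frame independent of $(X,\hat\pi)$. Condition on $X$.

Let $F$ be an orthonormal basis of the column space of $XU_{\hat\pi}$, and put $V=F^\top EE^\top F$. Then $L_{\hat\pi}=\nu\operatorname{tr}\{V(I-V)^{-1}\}$, and $\operatorname{tr}V$ has mean at most $qK/N$. Hence $L_{\hat\pi}=O_P(1)$, whatever the value of $p$. Also, $\|ZU_{\hat\pi}\|_F^2$ has conditional mean at most $qK\|T\|=O_P(1+\tau)$.

Put $\tilde a_B=\operatorname{tr}(P_BT)/d_B$. For a uniform unit vector $w\in\mathbb R^N$ and symmetric $A$, $\operatorname{var}(w^\top Aw)\le2\|A\|_F^2/N^2$. Thus $\|ZP_B\|_F^2$ has conditional mean $qd_B\tilde a_B$ and conditional variance at most
$$2q^2\|XP_BX^\top\|_F^2/N^2\le2q^2\|T\|\,d_B\tilde a_B.$$
If $p=o(n^2)$, then (3) and the uniform convergence preceding it also hold for $\tilde a_B$. Hence $R_{\hat\pi}^2=O_P(1+\tau)$. By (1), $G_{\hat\pi}=G_0+O_P(1+\tau)$, and the size tends to $\alpha$.

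*Step 2: necessity.* Return to the original matrix $X$, with columns $x_j=(z_j^\top,y_j^\top)^\top$. Suppose $p/\nu^2$ is bounded away from zero along a subsequence. Fix a small $\varepsilon>0$ such that $b=\lfloor\varepsilon\nu\sqrt p\rfloor\le|B_0|/4$, and assume $1\in B_0$.

Let $B$ consist of the first $b$ indices $j\in B_0\setminus\{1\}$ with $T_{1j}>0$. These exist w.h.p. Split $B_0$ into $B$ and $B'=B_0\setminus B$.

Put $w=x_1/\|x_1\|$ and $\kappa=\mathrm E|\xi|$. Given $x_1$ and $B$, the selected columns have independent half-normal components along $w$ and standard normal components orthogonal to $w$. Hence
$$Xu_B=\kappa\sqrt b\,w+g,$$
where $\|g\|=O_P(\sqrt\nu)$ and the first $q$ coordinates of $g$ are $O_P(1)$. Since $1_{B'}=1_{B_0}-1_B$, the same expansion holds for $Xu_{B'}$, with the leading term multiplied by $-\sqrt{b/|B'|}$.

Set $\theta_B=\kappa^2\varepsilon$, $\theta_{B'}=\theta_Bb/|B'|$, and $\theta_A=0$ for each unsplit block $A$. Every block $A\in\hat\pi$ then satisfies
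$$\|Zu_A\|^2=\theta_A\sqrt p\,\|z_1\|^2+o_P(\sqrt p),\qquad u_A^\top Su_A=\theta_A\sqrt p+o_P(\sqrt p).$$
By symmetry, the signs of the $T_{1j}$, $j\ne1$, are independent of all the matrices $x_jx_j^\top$. Thus
$$\sum_{j\in A}s_j=|A|+o_P(\sqrt p),\qquad\sum_{j\in A}\|z_j\|^2=q|A|+O_P(\sqrt{|A|}).$$
For $A\in\{B,B'\}$ we have $d_A\gg\sqrt p$ and $d_A\hat a_A=d_A-\theta_A\sqrt p+o_P(\sqrt p)$. Therefore
$$\|ZP_A\|_F^2/\hat a_A=\sum_{j\in A}\|z_j\|^2+\theta_A\sqrt p\,(q-\|z_1\|^2)+o_P(\sqrt p).$$
The same formula holds for unsplit blocks, by the proof of Lemma 1.

Sum over blocks and recall that $L_{\hat\pi}=O_P(1)$. Along a further subsequence, $(G_{\hat\pi}-qp)/\sqrt{2qp}$ converges in law to $\xi+\theta(q-\chi_q^2)$, where $\theta\asymp\varepsilon$. By Taylor expansion, the limiting size is
$$\alpha+qz_\alpha\phi(z_\alpha)\theta^2+O(\theta^3).$$
This exceeds $\alpha$ for small $\varepsilon$. ∎

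**Proof of Theorem 4.** Cauchy–Schwarz gives, for all $\pi$,
$$\sum_B\|ZP_B\|_F^4/d_B\le2\sum_j\|z_j\|^4=O_P(p).\tag{14}$$
Hence $\max_\pi R_\pi^2=O_P(p)$. For $p=o(n^2)$, (1) then gives, uniformly,
$$G_\pi=G_0+\operatorname{tr}\{ZU_\pi(\hat\Delta_\pi^{-1}-I)U_\pi^\top Z^\top\}+O_P(1+p/\sqrt\nu).\tag{15}$$
If $p=o(\sqrt n)$, then $\|S-I\|=O_P(\sqrt\tau)$. The trace is then $O_P(p\sqrt\tau)=o_P(\sqrt p)$, which proves sufficiency.

Now let $p/\sqrt\nu$ be bounded away from zero. If $p>\nu^{1.1}$, Theorem 1 already gives size tending to one. So assume $p\le\nu^{1.1}$, and put $b=\lfloor\min(|B_0|/5,\nu^{3/4})\rfloor$.

Let $J$ consist of the first $2b$ indices of $B_0$ with $Z_{1j}>0$. These exist w.h.p. Arrange them in consecutive pairs $(j_i,j_i')$, and set
$$v_0=\tfrac12 1_J-(b/|B_0|)1_{B_0},\qquad\text{so that }\ b/4\le\|v_0\|^2\le b/2.$$
Form $B$ by taking from each pair the index with the smaller value of $y_j^\top Yv_0$. Split $B$ off from $B_0$. Put $v=1_B-(b/|B_0|)1_{B_0}$ and $u=v/\|v\|$. Then $\|v\|^2=\|v_0\|^2+b/2$, and $(U_0,u)$ is an orthonormal basis of the column space of $U_{\hat\pi}$.

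Given $Z$, the vector $Yv_0$ and the differences $y_{j_i}-y_{j_i'}$ are independent. The component of $Yv$ along $w=Yv_0/\|Yv_0\|$ is
$$\|Yv_0\|-\tfrac12\sum_i|w^\top(y_{j_i}-y_{j_i'})|=\sqrt\nu\|v_0\|-b\,\mathrm E|\xi|/\sqrt2+O_P(\sqrt b).$$
Its orthogonal component has squared norm distributed as $(b/2)\chi^2_{\nu-1}$. Since $b\to\infty$ and $b=o(\nu)$, we obtain $1-u^\top Su\ge c\sqrt{b/\nu}$ w.h.p.

The first coordinate of $Zv$ is at least $\sum_i\min(Z_{1j_i},Z_{1j_i'})-O_P(\sqrt b)$. Hence $\|Zu\|^2\ge cb$ w.h.p. Also, $\|Zu\|^2=O_P(b)$ and $\|ZU_0\|_F=O_P(1)$.

The span of $U_0$ and the coordinate vectors indexed by $J$ is independent of $Y$ and contains $u$. By (F1), the compression of $S-I$ to this span has norm $O_P(\sqrt{b/\nu})$. Using $A^{-1}-I\succeq I-A$, the trace in (15) is w.h.p. at least
$$\|Zu\|^2(1-u^\top Su)-O_P(b/\sqrt\nu)\ge cb^{3/2}/\sqrt\nu.$$
Since $b^{3/2}\gg p$, this dominates the remainder in (15). Thus, w.h.p.,
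$$(G_{\hat\pi}-G_0)/\sqrt p\ge c\min(p/\sqrt\nu,\ \nu^{0.075}).$$
Both remaining assertions follow from Lemma 1(2). ∎

**Proof of Corollary 1.** Let $W_B$ be the summands of $W_\pi$. Let $L_i\ge0$ be the contributions to $L_\pi$ of the eigenvectors of $\hat\Delta_\pi$, computed in the original coordinates. Each of the two statistics $\Lambda$ satisfies
$$-\frac{2\nu}{n}\log\Lambda=\sum_B\nu d_B\log\Big(1+\frac{W_B}{\nu d_B}\Big)+\sum_i\nu\log\Big(1+\frac{L_i}{\nu}\Big).$$
By (14), the first sum is $W_\pi+O_P(\tau)$, uniformly. The second lies between $\nu\log(1+L_\pi/\nu)$ and $L_\pi$. In the reference distribution the second sum is $O_P(1)$, so the critical values also satisfy Lemma 1(2).

In Scenarios 1 and 2, $W_{\hat\pi}=qp+O_P(\sqrt p)$. Choose $\ell$ with $\sqrt p\ll\ell\ll\nu^{1/2}p^{1/4}$. On $\{L_{\hat\pi}>\ell\}$, both tests reject, except with probability $o(1)$. On the complement, the two statistics differ by $o_P(\sqrt p)$. By the proofs of (2) and Theorem 3, $G_{\hat\pi}$ lies within $o(\sqrt p)$ of its critical value with probability $o(1)$. ∎
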